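\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\term}[1]{\emph{#1}}

\title{Thin Bait: Worst-Case Defensive Information Design\\ under Sequential Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A defender mixes decoys with genuine credentials, and an intruder can pay to test an object before using it. Gans (2026) shows that testing is most valuable at the belief that leaves the intruder just willing to attack, and solves the defender's problem for a perfect test. How much of the defender's gain from deception survives under other technologies? Suppose that, at that belief, fees and mistakes together cost the intruder at least a small amount $\kappa$. With payoffs and an interior decoy share held fixed, a perfect test priced at $\kappa$ leaves the defender a gain of order $\kappa$. This paper finds the worst case over all finite collections of fixed-price, possibly correlated tests. If the intruder may buy one test, or any number of tests, the worst case has order $\kappa/\log(1/\kappa)$. If purchases are capped at two, or at any larger finite number, it has order $\kappa^{2.618\ldots}$, where the exponent is the square of the golden ratio. The defender can secure each order without knowing the tests. Under a finite cap of two or more, a defender who does not know the tests and uses only two, three or four appearances can secure exactly the orders $\kappa^{3}$, $\kappa^{8/3}$ and $\kappa^{21/8}$. The exponents continue through ratios of Fibonacci numbers.
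\end{abstract}

\newpage

\section{Introduction}\label{sec:introduction}

A receiver who cannot learn the state for free loses in two ways: by paying for information and by making mistakes. The receiver cares about the sum. A sender who profits from deception cares only about the mistakes. Knowing that the truth is hard to discover is therefore useful to the sender only if some of that difficulty can be turned into error.

\citet{gans2026} studies a security problem of this kind. A defender plants monitored decoys, or \term{honeytokens}, among genuine credentials and decides which objects look alike. An attacker can fingerprint an object covertly before using it. Two results anchor the analysis. First, every profitable menu of fixed-price tests is most valuable at the participation boundary, the belief at which an untested attack just breaks even. Second, when the test is perfect, the optimal design has a closed form and needs at most two appearances. The first result covers arbitrary tests, while the second covers one technology.

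This paper asks how far the defender's side of that analysis can be extended. A technology is summarised by what it leaves the attacker to lose, in fees and mistakes together, at the participation boundary. Call this loss the \term{boundary regret} and denote it by $\kappa$. It is the amount by which the peak in Gans's first result falls short of the value of free perfect information. For a perfect test it is the price, and the defender's gain from deception is of order $\kappa$ when $\kappa$ is small. One might expect a similar guarantee for every technology with that boundary regret.

The expectation is nearly correct for an attacker who buys at most one test. With payoffs and an interior decoy share fixed, the worst menu reduces the gain to order $\kappa/\log(1/\kappa)$. It fails when the attacker may buy a second test after seeing the first. There is then a collection of correlated tests under which no appearance design gains more than order $\kappa^{\varphi^2}$, where $\varphi$ is the golden ratio and $\varphi^2=2.618\ldots$. A free screen clears most genuine objects, and a paid confirmation is applied to the rest. The attacker's loss consists almost entirely of fees, which do nothing for the defender.

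That example is the worst possible, up to a constant. An attacker who pays for tests one at a time can always stop paying. This option alone guarantees the defender order $\kappa^{\varphi^2}$, and the order is exact for every finite cap of two or more purchases. If there is no cap, the guarantee returns to $\kappa/\log(1/\kappa)$, because the attacker can then run two testing plans side by side. The polynomial loss requires both sequential payment and a choice between plans that cannot be combined.

Each guarantee is attained by a design that depends on $\kappa$ and the cap but not on the tests. Such a design needs more than two appearances. Under a finite cap of two or more, the paper finds the exact exponent for every fixed number of appearances. The exponents are $3,\ 8/3,\ 21/8,\ 55/21,\ldots$ and decrease to $\varphi^2$. No fixed number reaches the limit, but order $\log\log(1/\kappa)$ appearances do.

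Apart from \citet{gans2026}, whose model is used throughout, the nearest work concerns persuasion of a receiver who can buy further information. \citet{bizzotto2020}, \citet{matyskova2023}, \citet{yang2024} and \citet{lukyanov2026} derive optimal disclosure and comparative statics for specified acquisition technologies. The object here is the lowest value across technologies. That connects the paper to robust persuasion, in which the sender is unsure of the receiver's other information \citep{hu2021,dworczak2022} or preferences \citep{babichenko2022,sapiro2023}. In those models the receiver does not pay for information in stages, which is the source of the exponents below.

Several tools are borrowed. Logarithmic guarantees, and the equal-revenue examples that match them, are familiar from pricing with limited knowledge of demand \citep{roesler2017,carrasco2018,du2018}. The one-test case adapts that pattern. Running two procedures on a shared clock is the dovetailing used by \citet{levin1973}. The main example uses the standard parity scheme for sharing a secret; signals that are informative only in combination are studied by \citet{borgers2013}.

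\section{Appearance design against a battery of tests}\label{sec:model}

An object is genuine, $\omega=\mathsf G$, or a trap, $\omega=\mathsf D$. The installed trap share is $q\in(0,1)$; write $q_*\triangleq\min\{q,1-q\}$. The attacker gains $A>0$ by attacking a genuine object, loses $H>0$ by attacking a trap and gets zero by abstaining. In the notation of \citet{gans2026}, $A=v-c$ and $H=c+\ell$. Choose the attacker's unit of account so that $A+H=1$. The participation boundary is then $\widehat\mu=A$, and perfect information is worth $\bar k=AH$ there. The defender loses $L>0$ when a genuine object is attacked and gains $B>0$ when a trap is attacked. No restriction is placed on $B/L$, and the service cannot be withdrawn.

The defender commits to an appearance experiment, that is, to a distribution $\Pi$ of trap posteriors $\mu$ with mean $q$ \citep{kamenica2011}. A \term{pool} of size $(g,d)$ is an appearance whose joint probabilities with the genuine and trap states are $g$ and $d$. Any list of pools whose sizes sum to at most $(q_*,q_*)$ becomes an experiment once the remaining objects are given one further appearance.

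A \term{battery} $\mathcal B$ is a finite collection of tests, each with finitely many outcomes and a fixed non-negative price. Given the state, the outcomes have an arbitrary joint law and are independent of the appearance. After seeing the appearance, the attacker covertly buys tests one at a time, observing each outcome before the next choice, and then attacks or abstains. At most $N\in\{1,2,\ldots,\infty\}$ tests can be bought. The \term{cap} $N$ can represent a rate limit or a limited period of access. The case $N=1$ is a diagnostic menu in the sense of \citet[Proposition~2]{gans2026}.

A \term{plan} specifies the purchases and the final action. Let $f$ be its probability of abstaining given a genuine object and $y$ its probability of attacking given a trap. Let $K_G$ and $K_D$ be its expected fees in the two states. Relative to knowing the state for free, the plan loses
\begin{equation}
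\alpha\triangleq Af+K_G\quad\text{on a genuine object},
\qquad
\beta\triangleq Hy+K_D\quad\text{on a trap}.
\label{eq:losses}
\end{equation}
At posterior $\mu$, the attacker chooses a plan attaining
\begin{equation}
R(\mu)\triangleq\min_{\text{plans}}\,[(1-\mu)\alpha+\mu\beta]
\leq\min\{H\mu,\ A(1-\mu)\}.
\label{eq:regret}
\end{equation}
The boundary regret is $R(\widehat\mu)$. It depends on both the battery and the cap. All numbered results hold however the attacker chooses among optimal plans.

An attacker who knows the state gives the defender $-(1-q)L$. The \term{gain from deception} is the defender's payoff in excess of that amount:
\begin{equation}
\Delta_N(\Pi,\mathcal B)\triangleq\E_\Pi\bigl[\mu By+(1-\mu)Lf\bigr],
\label{eq:gain}
\end{equation}
where $f$ and $y$ belong to the plan chosen at $\mu$. Every appearance makes a non-negative contribution. The term in brackets lies between $\min\{B,L\}$ and $\max\{B,L\}$ times the attacker's probability of a mistake,
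\begin{equation}
e(\mu)\triangleq(1-\mu)f+\mu y.
\label{eq:mistake}
\end{equation}

A perfect test priced at $\kappa<\bar k$ has boundary regret $\kappa$. For small $\kappa$, and with ties resolved for the defender, the optimal experiment has support $\{\kappa/H,\,1-\kappa/A\}$ \citep[Theorem~1 and Proposition~5]{gans2026}. Its gain is
\begin{equation}
\left[\frac{(1-q)B}{H}+\frac{qL}{A}+o(1)\right]\kappa.
\label{eq:perfect}
\end{equation}

\begin{proposition}\label{prop:peak}
Fix a battery and a cap with boundary regret $\kappa<\bar k$. The attacker's net value of testing is uniquely maximised at $\widehat\mu$, where it equals $\bar k-\kappa$. Every experiment gains at most $\kappa\max\{B,L\}/\min\{A,H\}^2$.
\end{proposition}

\noindent The first statement follows from Gans's argument, which carries over to sequential purchases. Fixing the boundary regret thus fixes both the location and the height of the peak. The second statement says that the perfect test is, in order of magnitude, the defender's best case.

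\section{The worst case for the defender}\label{sec:worst}

Let $\mathfrak B_N(\kappa)$ be the set of batteries whose boundary regret under cap $N$ is at least $\kappa$. Define
\begin{equation}
\overline\Gamma_N(\kappa)\triangleq
\inf_{\mathcal B\in\mathfrak B_N(\kappa)}\ \sup_\Pi\ \Delta_N(\Pi,\mathcal B),
\qquad
\underline\Gamma_N(\kappa)\triangleq
\sup_\Pi\ \inf_{\mathcal B\in\mathfrak B_N(\kappa)}\Delta_N(\Pi,\mathcal B).
\label{eq:values}
\end{equation}
The first is the worst case for a defender who knows the battery. The second is what can be secured without knowing it, so $\underline\Gamma_N\leq\overline\Gamma_N$. Write $a\asymp b$ if $a/b$ lies between two positive constants for all sufficiently small $\kappa$. The constants may depend on $A$, $B$, $L$ and $q$, but not on $N$. Let $\varphi\triangleq(1+\sqrt5)/2$.

\begin{theorem}\label{thm:rates}
The worst-case gain from deception is as follows.
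\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $N=1$ or $N=\infty$, then
\[
\underline\Gamma_N(\kappa)\asymp\overline\Gamma_N(\kappa)\asymp\frac{\kappa}{\log(1/\kappa)}.
\]
\item If $2\leq N<\infty$, then
\[
\underline\Gamma_N(\kappa)\asymp\overline\Gamma_N(\kappa)\asymp\kappa^{\varphi^2}=\kappa^{(3+\sqrt5)/2}.
\]
\end{enumerate}
Moreover, for each $\kappa\in(0,1)$ there is an experiment $\Pi_\kappa$ under which a trap is attacked with probability at least $q_*\kappa^{\varphi^2}/1000$, for every cap $N$ and every battery in $\mathfrak B_N(\kappa)$. As $\kappa\to0$, it uses $O(\log\log(1/\kappa))$ appearances.
\end{theorem}

\noindent Part (ii) rules out any extension of \eqref{eq:perfect} to two tests, even with a logarithmic loss and even for a defender who knows the technology. The comparison across caps holds boundary regret fixed. It does not say that lifting the cap on a given battery helps the defender, since doing so can also lower that battery's boundary regret.

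The two halves of part (ii) rest on one recursion. Given positive numbers $t_0,t_1,\ldots$, define
\begin{equation}
u_{-1}\triangleq t_0,
\qquad
u_i\triangleq t_i\,u_{i-1}\quad(i\geq0).
\label{eq:products}
\end{equation}
Write $f(r)$ and $y(r)$ for the error rates of the plan chosen at trap odds $r=\mu/(1-\mu)$.

\begin{proposition}\label{prop:guarantee}
Let $n\geq1$ and $0<\kappa=t_0<t_1<\cdots<t_n$, with $t_{n-1}\leq1<t_n$. Set
\begin{equation}
r_i\triangleq18^{-i}\,\frac{u_{i-1}}{t_i}\leq1\qquad(0\leq i\leq n).
\label{eq:odds}
\end{equation}
For every cap $N$ and every battery in $\mathfrak B_N(\kappa)$, there is an $i\in\{1,\ldots,n\}$ with $y(r_i)>t_{i-1}/3$.
\end{proposition}

\noindent In a pool with very few traps, an optimal plan must be cheap on genuine objects. If it also avoids traps, the size of the bill is itself a good test. The attacker could follow the plan up to a small budget and then walk away, and would lose little even in a more suspicious pool. Repeating this step would bring the boundary regret below $\kappa$. In one of the listed pools, therefore, the attacker must use traps at a substantial rate.

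For the converse, put $\lambda\triangleq\min\{A,H\}/20$ and $\rho\triangleq\lambda/2$. A \term{ladder} is a positive sequence $\mathbf t=(t_0,\ldots,t_n)$, $n\geq0$, with $t_{i-1}\leq\rho t_i$ for $1\leq i\leq n$ and $t_n\leq\rho$. Its \term{exposure} at $\mu$ is
\begin{equation}
E_{\mathbf t}(\mu)\triangleq
\max\Bigl\{\mu\,\one[\mu\leq7u_n],\ \
\max_{1\leq i\leq n}\mu\,t_{i-1}\one[\mu\leq7u_{i-1}/t_i]\Bigr\},
\label{eq:exposure}
\end{equation}
where an empty maximum is zero.

\begin{proposition}\label{prop:ladder}
Let $2\leq N<\infty$, and let $\mathbf t$ and $\mathbf t'$ be ladders with the same first term $t$. There is a battery in $\mathfrak B_N(\lambda^2t)$ under which every optimal plan at every posterior satisfies
\begin{equation}
e(\mu)\leq\lambda^{-1}\bigl[E_{\mathbf t}(\mu)+E_{\mathbf t'}(1-\mu)\bigr].
\label{eq:ladder-bound}
\end{equation}
\end{proposition}

\noindent Rung $i\geq1$ of the battery is a free screen followed by a confirmation. Ignoring constants, the screen flags a fraction $u_{i-1}$ of genuine objects and misses a fraction $t_{i-1}$ of traps, and confirming a flag costs $t_i$. The attacker then loses $u_i$ on a genuine object and $t_i$ on a trap. Only $t_{i-1}$ of the latter loss comes from using the trap. Skipping the confirmation does not pay, because the screen alone is worse than rung $i-1$. The second ladder supplies a mirror image for suspicious pools.

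The attacker prefers rung $i$ to rung $i-1$ only when $\mu$ is below about $u_{i-1}/t_i$. The most that the defender can extract from rung $i$ is therefore about $u_{i-1}t_{i-1}/t_i$. This quantity is the same on every rung exactly when
\begin{equation}
t_{i-1}\,t_{i+1}=t_i^3.
\label{eq:recursion}
\end{equation}
In logarithms, \eqref{eq:recursion} is a linear recursion with roots $\varphi^{2}$ and $\varphi^{-2}$. The decaying solution has $t_1=t_0^{1/\varphi^2}$, which leaves the defender $t_0^3/t_1=t_0^{\varphi^2}$.

Neither case in part (i) admits this construction. With one purchase, the fee is the same in both states and cannot be concentrated on traps. With no cap, the attacker can combine a plan that is cheap on genuine objects with one that is cheap on traps, and stop when either finishes. A battery that causes few mistakes at every belief must then have small boundary regret.

\section{The number of appearances}\label{sec:appearances}

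A defender who knows the battery needs at most two appearances, by concavification. A defender who does not know it must cover several rungs. Let $\underline\Gamma_N^{\,m}(\kappa)$ be the second value in \eqref{eq:values} when $\Pi$ is restricted to at most $m+1$ appearances. Let $F_0=0$, $F_1=1$, $F_2=1,\ldots$ be the Fibonacci numbers.

\begin{theorem}\label{thm:fibonacci}
Fix $m\geq1$ and $2\leq N<\infty$. With constants that may also depend on $m$,
\begin{equation}
\underline\Gamma_N^{\,m}(\kappa)\asymp\kappa^{F_{2m+2}/F_{2m}}.
\label{eq:fibonacci}
\end{equation}
\end{theorem}

\noindent Two appearances, which attain order $\kappa$ against a perfect test, secure only order $\kappa^3$. Each further appearance improves the exponent, and no fixed number attains $\varphi^2$. The Fibonacci numbers come from the solution of \eqref{eq:recursion} that reaches one in exactly $m$ steps. The upper bound uses $m+1$ ladders, each vulnerable on its own interval of low posteriors. Bayes plausibility allows the defender at most $m$ low posteriors, so one interval is missed.

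\section{Repeated use and changing technology}\label{sec:repeated}

\citet{gans2026} observes that a design tuned to the current price of a perfect test can lose all trap activation after any fall in that price. Mixing the experiments in Theorem~\ref{thm:rates} avoids this outcome, even if the tests themselves change.

\begin{corollary}\label{cor:fixed}
There is one experiment, depending only on $q$ and using countably many appearances, with the following property. For every battery and cap with boundary regret $\kappa>0$, a trap is attacked with probability at least
\[
\frac{q_*(\kappa/2)^{\varphi^2}}{1000\,j(j+1)},
\qquad j\triangleq\lceil\log_2(1/\kappa)\rceil.
\]
\end{corollary}

\noindent The bound applies separately to every encounter in which the installed share is $q$, at that encounter's boundary regret. By Theorem~\ref{thm:rates}(ii), under a finite cap of two or more, observing each new battery and redesigning would improve the worst-case gain by at most a factor of order $\log^2(1/\kappa)$.

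\section{Conclusion}\label{sec:conclusion}

The peak value of testing says little about the value of deception once tests can be bought in sequence. Under a finite cap of two or more, technologies with small boundary regret $\kappa$ can leave the defender as much as order $\kappa$ or as little as order $\kappa^{\varphi^2}$, and neither limit can be improved. With one purchase, or with no cap, the range narrows to a logarithmic factor. An assessment of a decoy system should therefore ask how an attacker's testing costs divide between genuine objects and traps, as well as how large they are.

The results concern orders of magnitude, and the constants have not been optimised. The guarantees allow any dependence among tests, but the battery in Proposition~\ref{prop:ladder} relies on correlation. Whether conditionally independent tests can be equally damaging is not settled here.

\newpage
\appendix
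\section{Appendix: Proofs}\label{app:proofs}

It is convenient to write the attacker's problem in terms of odds:
\begin{equation}
U(r)\triangleq\min_{\text{plans}}\,(\alpha+r\beta).
\label{eq:odds-regret}
\end{equation}
Blind attack gives $U(r)\leq r$. For a battery in $\mathfrak B_N(\kappa)$, $U(1)\geq R(\widehat\mu)\geq\kappa$. The \term{mirror} of a statement or construction exchanges the two states and the two actions. It therefore exchanges $(A,f,\alpha,1-\mu)$ with $(H,y,\beta,\mu)$.

\subsection{Proposition \ref{prop:peak}}

\begin{proof}
As a minimum of affine functions, $R$ is concave, and $R(0)=R(1)=0$. The net value of testing is $\min\{H\mu,A(1-\mu)\}-R(\mu)$. It is convex on each side of $\widehat\mu$, vanishes at both endpoints and equals $\bar k-\kappa>0$ at $\widehat\mu$. Its unique maximiser is therefore $\widehat\mu$. Concavity and non-negativity give $R(\mu)\leq\kappa/\min\{\widehat\mu,1-\widehat\mu\}=\kappa/\min\{A,H\}$. Finally, \eqref{eq:losses} gives $e(\mu)\leq R(\mu)/\min\{A,H\}$.
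\end{proof}

\subsection{Proposition \ref{prop:guarantee}}

\begin{proof}
We have $r_0=1$, and $r_i\leq1$ for $i\geq1$ because $u_{i-1}\leq t_{i-1}<t_i$.

Take the plan chosen at odds $r$ and a budget $b\in(0,1]$. Modify the plan so that it abstains whenever its next purchase would take the bill above $b$. The modified plan respects the cap. By Markov's inequality, it is interrupted on a genuine object with probability at most $K_G/b$. Its loss there is at most $\alpha+K_G/b\leq2U(r)/b$. Its loss on a trap is at most $y(r)+b$. Hence, for every $r'>0$,
\begin{equation}
U(r')\leq\frac{2U(r)}{b}+r'\,[y(r)+b].
\label{eq:truncation}
\end{equation}

Suppose $y(r_i)\leq t_{i-1}/3$ for every $i\in\{1,\ldots,n\}$. We show by induction that $U(r_i)\geq r_it_i$. For $i=0$ this is $U(1)\geq\kappa$. Given the claim for $i-1$, apply \eqref{eq:truncation} with $r=r_i$, $r'=r_{i-1}$ and $b=t_{i-1}/3$:
\[
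r_{i-1}t_{i-1}\leq\frac{6U(r_i)}{t_{i-1}}+\frac23\,r_{i-1}t_{i-1}.
\]
Thus $U(r_i)\geq r_{i-1}t_{i-1}^2/18=r_it_i$. At $i=n$ this gives $U(r_n)>r_n$, a contradiction.
\end{proof}

\subsection{Proposition \ref{prop:ladder}}

\begin{proof}
The proof analyses a two-stage technology and then implements it as a battery. Primes mark quantities built from $\mathbf t'$. Throughout, $20\lambda\leq A,H\leq1$ and $t\leq\rho\leq1/80$.

\medskip\noindent\emph{Step 1: grades.}
Each object has a grade $Z\in\{-n'-1,\ldots,n+1\}$. Writing $\Prb_G$ and $\Prb_D$ for the conditional laws, set
\[
\Prb_G(Z=i)=u_{i-1}\quad(0\leq i\leq n+1),
\qquad
\Prb_D(Z=i)=t_i\quad(0\leq i\leq n),
\]
\[
\Prb_D(Z=-i)=u'_{i-1}\quad(0\leq i\leq n'+1),
\qquad
\Prb_G(Z=-i)=t'_i\quad(0\leq i\leq n').
\]
Both lines give grade $0$ probability $t$ in each state. Put the remaining trap probability on $n+1$ and the remaining genuine probability on $-n'-1$. Summing geometric series with ratio at most $\rho$ gives
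\begin{equation}
\Prb_G(Z\geq i)\leq2u_{i-1}\quad(0\leq i\leq n+1),
\qquad
\Prb_D(Z<i)\leq2t_{i-1}\quad(1\leq i\leq n+1).
\label{eq:tails}
\end{equation}
In particular, $\Prb_D(Z=n+1)\geq39/40$. The mirror bounds also hold, so both laws are well defined.

\medskip\noindent\emph{Step 2: screens.}
Screens are free. Given $Z$, their reports are independent of one another and of the state. Some reports can be \term{confirmed}, which reveals the state at a price.
\begin{itemize}[leftmargin=1.5em]
\item Screen $i\in\{1,\ldots,n\}$ reports \emph{flag} if $Z\geq i$ and \emph{pass} otherwise. A flag can be confirmed for $\lambda t_i$. A pass cannot be confirmed.
\item If $Z\geq0$, screen $0$ reports \emph{flag} or \emph{unclear}, each with probability $1/2$. If $Z<0$, it reports \emph{unclear} with probability $1/4$ and \emph{pass} otherwise. Confirmation costs $\lambda t$ after a flag, $8\lambda t^2$ after an unclear report and nothing after a pass.
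\item The mirror screens are built in the same way from $-Z$ and $\mathbf t'$.
\end{itemize}
A \term{two-stage plan} runs one screen. Depending on the report, it then either confirms or observes $Z$ for free, and finally acts.

Let $P_i$ be the plan that runs screen $i$, confirms whenever it can, acts correctly on a confirmed state and otherwise attacks. Its losses satisfy
\begin{equation}
\alpha_i\leq\tfrac72\lambda u_i,
\qquad
\beta_i\leq2\lambda t_i
\qquad(0\leq i\leq n).
\label{eq:benchmarks}
\end{equation}
Indeed, for $i\geq1$, \eqref{eq:tails} gives $\alpha_i\leq2u_{i-1}\lambda t_i=2\lambda u_i$ and $\beta_i\leq2t_{i-1}+\lambda t_i\leq2\lambda t_i$. For $i=0$, where $u_0=t^2$,
\[
\alpha_0\leq8\lambda t^2\left(\tfrac14+\tfrac t2\right)+\lambda t\cdot t\leq\tfrac72\lambda t^2,
\qquad
\beta_0\leq4\lambda t^2+\tfrac12\lambda t\leq2\lambda t.
\]
The mirror plans $P'_i$ satisfy the mirror bounds.

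\medskip\noindent\emph{Step 3: optimal plans.}
At $\mu\in\{0,1\}$, regret and the mistake probability are zero. Fix $\mu\in(0,1)$ and an optimal pure two-stage plan, with losses $(\alpha,\beta)$. It acts correctly on a confirmed state.

\smallskip\noindent\emph{Claim.} Suppose that some set of reports has probability at least $1/4$ given each grade $Z\geq0$. Suppose that, on this set, the plan does not confirm, acts according to a function of $Z$, and attacks at $Z=0$. Then \eqref{eq:ladder-bound} holds.

\smallskip
To prove the claim, let $k\geq0$ be the largest grade attacked on that set. If $k\leq n$, the plan attacks at grade $k$ and abstains at grade $k+1$. Then $\beta\geq Ht_k/4\geq5\lambda t_k$ and $\alpha\geq Au_k/4\geq5\lambda u_k$. By \eqref{eq:benchmarks}, $P_k$ is strictly better, which is impossible. Hence $k=n+1$, and $\beta\geq5\lambda\cdot39/40\geq4\lambda$, while $\beta_n\leq\lambda$. Optimality against $P_n$ gives $3\lambda\mu\leq\alpha_n$, so $\mu\leq7u_n$ and $E_{\mathbf t}(\mu)\geq\mu$. Since $20\lambda\,e(\mu)\leq R(\mu)\leq\mu$, the claim follows.

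By symmetry, suppose the plan runs an unprimed screen $i$. There are five cases.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $i\geq1$ and a flag is not confirmed. The action is a function of $Z$. Apply the claim to the set of all reports if the plan attacks at $Z=0$, and its mirror otherwise.

\item $i\geq1$ and a flag is confirmed. Then $\beta\geq39\lambda t_i/40$, while $\beta_{i-1}\leq2\lambda\rho t_i\leq\lambda t_i/40$. Thus $\beta-\beta_{i-1}\geq\lambda t_i/2$. Optimality against $P_{i-1}$ requires $\alpha<\alpha_{i-1}$ and $\mu\lambda t_i/2\leq\alpha_{i-1}$, so $\mu\leq7u_{i-1}/t_i$. Every grade below $i$ has genuine probability at least $u_{i-1}$. Abstaining on one would give $\alpha\geq20\lambda u_{i-1}>\alpha_{i-1}$. Hence $f=0$, and $e(\mu)\leq2\mu t_{i-1}\leq2E_{\mathbf t}(\mu)$ by \eqref{eq:tails}.

\item $i=0$ and an unclear report is not confirmed. That report has probability at least $1/4$ at every grade, so the claim or its mirror applies.

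\item $i=0$, an unclear report is confirmed and a flag is not. If the plan attacks after a flag at $Z=0$, the claim applies. Otherwise,
\[
\alpha\geq\tfrac12At\geq10\lambda t,
\qquad
\beta\geq8\lambda t^2\cdot\tfrac12\cdot\tfrac{39}{40}>\tfrac72\lambda t^2.
\]
The mirror plan $P'_0$ loses at most $2\lambda t$ on a genuine object and $\tfrac72\lambda t^2$ on a trap. It is strictly better, which is impossible.

\item $i=0$ and both reports are confirmed. Confirming a pass is free, so an optimal plan has $e(\mu)=0$.
\end{enumerate}
This proves \eqref{eq:ladder-bound} for optimal pure two-stage plans, and hence for their mixtures.

\medskip\noindent\emph{Step 4: boundary regret.}
Consider any pure two-stage plan, again with an unprimed screen. If it runs screen $0$ and confirms a flag, then $\beta\geq39\lambda t/80$. Otherwise, there is an unconfirmed report with probability at least $1/2$ given $Z=0$. The plan takes the same action there in both states, so $\max\{\alpha,\beta\}\geq10\lambda t$. Since $\min\{\widehat\mu,1-\widehat\mu\}=20\lambda$, the boundary regret is at least $\lambda^2t$.

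\medskip\noindent\emph{Step 5: the battery.}
For each screen $j$ and confirmable report $o$, draw a family of $N$ bits $\xi^1_{jo},\ldots,\xi^N_{jo}$, uniformly subject to having sum $\one[\omega=\mathsf D]$ modulo $2$. Given the state, the families are independent of one another, of $Z$ and of the reports. The battery has three kinds of test:
\begin{itemize}[leftmargin=1.5em]
\item the grade $Z$, which is free;
\item each screen $j$, which is free and returns its report $o$, together with $\xi^1_{jo}$ if $o$ is confirmable;
\item each bit $\xi^s_{jo}$ with $2\leq s\leq N$, which costs the confirmation price of $(j,o)$ if $s=2$ and is otherwise free.
\end{itemize}
Every two-stage plan can be carried out at the same cost with at most $N$ purchases.

Conversely, take any plan for this battery. Until all $N$ bits of some family are seen, the observed bits are fair coins, independent of the state, the grade and the reports. Completing family $(j,o)$ uses all $N$ purchases: screen $j$, which must report $o$, and the other $N-1$ bits.

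A randomised two-stage plan can therefore simulate the given plan as follows. It tosses its own coins for the bits and runs the first screen requested. If the grade or a second screen is requested, it observes $Z$ and generates all later reports itself; no family can then be completed. If a purchase would complete a family, it confirms and sets the last bit to give the correct parity. The simulation runs and ignores an arbitrary screen if it needs to observe $Z$, or to act, before any screen is requested.

In each state, the simulation produces the same distribution of actions. It pays for a confirmation only when the given plan buys the priced bit, so its fees are weakly lower. The battery consequently has the same function $R$ as the two-stage technology. Each of its optimal plans has the error rates of an optimal mixture of pure two-stage plans. Steps 3 and 4 complete the proof.
\end{proof}

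\subsection{Theorem \ref{thm:rates}}

\begin{proof}
It suffices to bound $\underline\Gamma_N$ below and $\overline\Gamma_N$ above. Put $\theta\triangleq\varphi^{-2}$, so that $1/(1-\theta)=1/\theta-1=\varphi$. If $t_i=\Lambda\delta^{\theta^i}$ for some $\Lambda>0$ and $\delta\in(0,1)$, then \eqref{eq:products} gives, for $i\geq1$,
\begin{equation}
u_{i-1}=t_0\Lambda^i\delta^{\varphi(1-\theta^i)},
\qquad
\frac{u_{i-1}t_{i-1}}{t_i}=t_0\Lambda^i\delta^{\varphi}.
\label{eq:golden}
\end{equation}

\medskip\noindent\emph{The experiment $\Pi_\kappa$ and the lower bound in (ii).}
Take $\Lambda=36$ and $\delta=\kappa/36$. The sequence increases from $t_0=\kappa$ towards $36$. Let $n$ be the first index with $t_n>1$, which is the first with $\theta^n\log(1/\delta)<\log36$. Thus $n=O(\log\log(1/\kappa))$. With $r_i$ as in \eqref{eq:odds}, let $\Pi_\kappa$ have a pool of size $2^{-i}q_*(1,r_i)$ for each $i=1,\ldots,n$, and one appearance for the remaining objects. By \eqref{eq:golden}, $r_it_{i-1}=2^i\kappa\delta^\varphi$. In the pool identified by Proposition~\ref{prop:guarantee}, a trap is attacked with unconditional probability at least
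\[
2^{-i}q_*\,\frac{r_it_{i-1}}{3}
=\frac{q_*\kappa^{1+\varphi}}{3\cdot36^\varphi}
\geq\frac{q_*\kappa^{\varphi^2}}{1000}.
\]
The gain is at least $B$ times this probability.

\medskip\noindent\emph{The upper bound in (ii).}
Take $\Lambda=1$ and $\delta=t\triangleq\kappa/\lambda^2$, with $\kappa$ small enough that $t\leq\rho$. Let $n$ be the last index with $t_n\leq\rho$. For $1\leq i\leq n$ we have $t_{i-1}=t_i^{1+\varphi}\leq\rho t_i$, so $\mathbf t=(t_0,\ldots,t_n)$ is a ladder. By \eqref{eq:golden},
\[
\frac{u_{i-1}t_{i-1}}{t_i}=t^{\varphi^2},
\qquad
u_n=t^{\varphi^2}\,t_{n+1}^{-\varphi}\leq\rho^{-\varphi}t^{\varphi^2}.
\]
Hence $E_{\mathbf t}\leq7\rho^{-\varphi}t^{\varphi^2}$ everywhere. Proposition~\ref{prop:ladder}, with $\mathbf t'=\mathbf t$, gives a battery in $\mathfrak B_N(\kappa)$ with $\sup_\mu e(\mu)=O(\kappa^{\varphi^2})$. This bounds the gain from every experiment.

\medskip\noindent\emph{The lower bound for $N=1$.}
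With one purchase, $K_G=K_D$, so $\beta-\alpha\leq y$. Let $n=\lceil\log_2(2/\kappa)\rceil$, let $\mu_j=2^{-j}\widehat\mu$, and let $y_j$ belong to the plan chosen at $\mu_j$. Using that plan at $\mu_{j-1}=2\mu_j$ gives $R(\mu_{j-1})\leq R(\mu_j)+\mu_jy_j$. Since $R(\mu_n)\leq\mu_n\leq\kappa/2$, summation yields $\sum_{j=1}^n\mu_jy_j\geq\kappa/2$. Pools of size $(q_*/n)(1-\mu_j,\mu_j)$, $j=1,\ldots,n$, therefore gain at least $Bq_*\kappa/(2n)$.

\medskip\noindent\emph{The lower bound for $N=\infty$.}
Take plans $P$ and $P'$ and a number $\varepsilon\in(0,1]$. Run both on the same object, each using only its own observations, and order their purchases by an artificial clock. A purchase that brings the bill of $P$ to $s$ is made at time $s$. A purchase that brings the bill of $P'$ to $s$ is made at time $s/\varepsilon$. When the first plan finishes, stop and take its action. This is feasible because there is no cap.

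If the separate bills would be $X$ and $X'$, the combined bill is at most $(1+\varepsilon)\min\{X,X'/\varepsilon\}$. The combined plan errs only if $P$ or $P'$ would. Its losses therefore satisfy
\begin{equation}
\alpha''\leq(1+\varepsilon)\alpha+f',
\qquad
\beta''\leq(1+1/\varepsilon)\beta'+y.
\label{eq:interleave}
\end{equation}

Write $M\triangleq U(1)\geq\kappa$. For $r\leq1$, let $P$ and $P'$ be the plans chosen at odds $r/2$ and $1$, and take $\varepsilon=\sqrt r$. Since $\alpha\leq U(r/2)$ and $\beta'\leq M$,
\[
U(r)\leq(1+\sqrt r)\,U(r/2)+f(1)+r\,y(r/2)+2\sqrt r\,M.
\]
Let $n=16+\lceil\log_2(1/\kappa)\rceil$ and iterate over $r=2^{-16},\ldots,2^{-(n-1)}$. The square roots sum to less than $1/64$, so the product of the factors $1+\sqrt r$ is below $2$. With $U(2^{-n})\leq2^{-n}$, this gives
\begin{equation}
U(2^{-16})\leq\frac M{16}+2^{1-n}+2nf(1)+4\sum_{j=17}^n2^{-j}y(2^{-j}).
\label{eq:iterated}
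\end{equation}
The mirror inequality bounds $\widetilde U\triangleq\min_{\text{plans}}(2^{-16}\alpha+\beta)$, with $y(1)$ and $f(2^j)$ in place of $f(1)$ and $y(2^{-j})$. Now apply \eqref{eq:interleave} with $\varepsilon=1$ to the plans chosen at odds $2^{-16}$ and $2^{16}$:
\[
M\leq2U(2^{-16})+2\widetilde U+y(2^{-16})+f(2^{16}).
\]
Substituting \eqref{eq:iterated} and its mirror gives $M\leq M/4+2^{3-n}+2^{16}S$, where
\[
S\triangleq2n\,[f(1)+y(1)]+\sum_{j=16}^n2^{-j}\bigl[y(2^{-j})+f(2^j)\bigr].
\]
As $2^{3-n}\leq\kappa/4$, it follows that $S\geq2^{-17}\kappa$. Use one pool of size $\frac{q_*}{2}(1,1)$ and, for $j=16,\ldots,n$, pools of sizes $\frac{q_*}{4n}(1,2^{-j})$ and $\frac{q_*}{4n}(2^{-j},1)$. These sizes sum to at most $(q_*,q_*)$. The pools produce mistakes with total probability $q_*S/(4n)\geq2^{-19}q_*\kappa/n$, as required.

\medskip\noindent\emph{The upper bounds in (i).}
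For small $\kappa$, let $n$ be the largest integer with $n\bar k2^{-n-1}\geq\kappa$. Maximality gives $2^{-n}=O(\kappa/\log(1/\kappa))$. It suffices to find batteries with boundary regret at least $n\bar k2^{-n-1}$ and $e(\mu)\leq2^{1-n}$ at every interior posterior.

For $N=1$, put $p=\bar k2^{-n}$. For $1\leq i<n$, offer at price $ip$ a test that exposes a trap with probability $1-2^{-i}$ and is otherwise silent. Offer also the mirror tests, and a perfect test at price $np$. Apart from dominated plans, the available regrets are $np$ and
\[
ip+H\mu2^{-i},\qquad ip+A(1-\mu)2^{-i}\qquad(0\leq i<n),
\]
where $i=0$ means acting without a test. At $\widehat\mu$ the displayed regrets equal $(i+2^{n-i})p\geq np$. A plan of the first kind has $e(\mu)=\mu2^{-i}$. Paying $p$ more at least halves its error, so it is optimal only if $H\mu2^{-i-1}\leq p$. Thus $e(\mu)\leq2p/H\leq2^{1-n}$. The second kind is the mirror case.

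For $N=\infty$, a free test reveals an index $I\in\{0,\ldots,n\}$ that is independent of the state, with $\Prb(I=i)=2^{i-n-1}$ for $i\geq1$. Test $i$ reveals the state if $I=i$ and is otherwise silent. It costs $\bar k2^{-i}$ if $i\geq1$ and is free if $i=0$. Learning $I$ is free, so an optimal plan is optimal given $I$, and given $I$ the attacker faces a single perfect test. The boundary regret is $\sum_{i=1}^n2^{i-n-1}\bar k2^{-i}=n\bar k2^{-n-1}$. A trap with index $i$ is attacked only if $i\geq1$ and $H\mu\leq\bar k2^{-i}$. These indices have total probability at most $2^{-n}\bar k/(H\mu)$. Hence $\mu y\leq2^{-n}$, and the mirror argument gives $(1-\mu)f\leq2^{-n}$.
\end{proof}

\subsection{Theorem \ref{thm:fibonacci}}

\begin{proof}
For $t\in(0,1)$, define
\[
t_i\triangleq t^{F_{2(m-i)}/F_{2m}}\quad(0\leq i\leq m),
\qquad
\eta\triangleq t^{F_{2m+2}/F_{2m}}.
\]
The sequence increases strictly from $t_0=t$ to $t_m=1$. The identity $F_{k+2}+F_{k-2}=3F_k$ shows that it satisfies \eqref{eq:recursion} and that $u_0t_0/t_1=t^3/t_1=\eta$. Therefore
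\begin{equation}
\frac{u_{i-1}t_{i-1}}{t_i}=\eta\qquad(1\leq i\leq m).
\label{eq:balance}
\end{equation}

\medskip\noindent\emph{Lower bound.}
Take $t=\kappa$ and apply Proposition~\ref{prop:guarantee} to $(t_0,\ldots,t_{m-1},2)$. By \eqref{eq:balance}, the resulting odds satisfy $r_it_{i-1}\geq18^{-m}\eta/2$. Use pools of size $(q_*/m)(1,r_i)$, $i=1,\ldots,m$, and one appearance for the remaining objects. The gain is at least $Bq_*18^{-m}\eta/(6m)$.

\medskip\noindent\emph{Upper bound.}
Take $t=\kappa/\lambda^2$. For small $\kappa$, we have $7t<q_*$, and the following $m+1$ sequences are ladders:
\[
\mathbf t^{j}\triangleq(t_0,\ldots,t_j,\ t_j/\rho)\quad(0\leq j<m),
\qquad
\mathbf t^{m}\triangleq(t_0,\ldots,t_{m-1}).
\]
With $u_i$ still computed from $(t_0,\ldots,t_m)$, define
\[
W_j\triangleq\bigl(7\eta/t_j,\ 7u_{j-1}\bigr]\subseteq(0,7t]\qquad(0\leq j\leq m).
\]
The lower endpoints decrease in $j$. For $j\geq1$, \eqref{eq:balance} gives $u_{j-1}=\eta t_j/t_{j-1}\leq\eta/t_{j-1}$. The intervals are therefore pairwise disjoint.

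We claim that $E_{\mathbf t^j}(\mu)\leq7\eta/\rho$ whenever $\mu\notin W_j$. By \eqref{eq:balance}, each rung shared with the original sequence contributes at most $7\eta$ to \eqref{eq:exposure}. Suppose $j<m$. The added rung contributes $\mu t_j$, and does so only if $\mu\leq7\rho u_j/t_j\leq7u_{j-1}$. Outside $W_j$, this contribution is at most $7\eta$. The first term of \eqref{eq:exposure} is at most $7u_jt_j/\rho=7\eta t_{j+1}/\rho\leq7\eta/\rho$. If $j=m$, there is no added rung, and the first term is $\mu\one[\mu\leq7u_{m-1}]$. Since $t_m=1$, it is at most $7\eta$ outside $W_m$. This proves the claim.

Now fix an experiment with at most $m+1$ posteriors. Their mean is $q>7t$, so at most $m$ of them lie in $(0,7t]$. Some $W_j$ therefore contains none. By the mirror argument, some $W_{j'}$ contains none of the values $1-\mu$. Proposition~\ref{prop:ladder}, applied to $\mathbf t^j$ and $\mathbf t^{j'}$, gives a battery in $\mathfrak B_N(\kappa)$ with $e(\mu)\leq14\eta/(\lambda\rho)$ at every posterior of the experiment. Its gain is $O(\kappa^{F_{2m+2}/F_{2m}})$, with a constant that does not depend on the experiment.
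\end{proof}

\subsection{Corollary \ref{cor:fixed}}

\begin{proof}
Mix the experiments $\Pi_{2^{-i}}$, $i\geq1$, with weights $1/[i(i+1)]$. The weights sum to one, and the mixture has mean $q$. By construction it depends only on $q$. Since $\kappa\leq\bar k\leq1/4$, the stated $j$ is positive, and $\kappa/2\leq2^{-j}\leq\kappa$. Apply the last statement of Theorem~\ref{thm:rates} to component $j$.
\end{proof}

\newpage
\end{document}
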